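\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{OpenProblem}{Open Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\conv}{\mathrm{conv}}

\title{A redundancy--capacity theorem for sequential prediction\\ with side information of unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential prediction under logarithmic loss is considered for an arbitrary class of conditional distributions, with i.i.d.\ side information that arrives causally and has an unknown law. The minimax regret $R_n$ is at least the conditional capacity $C_n$, which is the worst-case regret when that law is known. This lower bound is shown to be asymptotically exact for nonparametric classes: if $C_n=n^{\beta+o(1)}$ with $0<\beta<1$, then $R_n-C_n\le n^{\rho+o(1)}$, where $\rho=\max\{\beta/(2-\beta),\,2\beta^2/(1+\beta)\}<\beta$. For every $\beta$, the exponent $\rho$ is optimal in the underlying finite-horizon inequality. For classes bounded away from zero with $C_n=O(\sqrt n)$, an explicit mixture probability assignment is asymptotically minimax simultaneously for every law of the side information under which the capacity grows like a power of $n$.
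\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Xc$ be a countable set and $\Yc$ a finite alphabet.\footnote{Countability only avoids questions of measurability, and no bound depends on $\Xc$. A uniformly equicontinuous class on a separable metric space reduces to this case by quantizing $x$.} A \emph{hypothesis class} $\Fc$ is any family of conditional pmfs $p_f(y|x)$. Nature selects a law $P$ on $\Xc$ and a hypothesis $f\in\Fc$, and draws i.i.d.\ pairs $(X_t,Y_t)$ with $X_t\sim P$ and $Y_t\sim p_f(\cdot|X_t)$. In round $t$ the player sees the \emph{side information} $X_t$, announces a pmf $q(\cdot|X^t,Y^{t-1})$, and then sees the label $Y_t$. The regret of the probability assignment $q$ and the minimax regret are
\begin{equation}\label{eq:regret}
R_{n,P}(q,f):=\E\sum_{t=1}^n\log\frac{p_f(Y_t|X_t)}{q(Y_t|X^t,Y^{t-1})},
\qquad
R_n:=\inf_q\sup_{P,f}R_{n,P}(q,f).
\end{equation}
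The player knows $\Fc$ and $n$, but neither $P$ nor $f$. This game was studied by Fogel and Feder~\cite{FF} and by Bhatt and Kim~\cite{BK}.

Without side information, the value of the game is given by the redundancy--capacity theorem: it is the capacity of the channel from the hypothesis to the data~\cite{Gallager,DL,MF}. The same theorem applies when $P$ is known, and gives
\begin{equation}\label{eq:cap}
\inf_q\sup_f R_{n,P}(q,f)=C_n(P):=\sup_{\pi}I(F;Y^n|X^n).
\end{equation}
Here $F\sim\pi$ is independent of $X^n\sim P^n$, and $\pi$ ranges over finitely supported priors on $\Fc$. Consequently,
\begin{equation}\label{eq:BK}
R_n\ \ge\ C_n:=\sup_P C_n(P).
\end{equation}
Bhatt and Kim derive their lower bound from~\eqref{eq:BK}, note that it holds for every class, and ask for a probability assignment for general classes~\cite[Open Problem 2]{BK}.

We ask whether~\eqref{eq:BK} is an asymptotic equality. The usual minimax argument does not give this. When $P$ is unknown, nature may correlate $P$ with $f$, so that the side information seen late in the game depends on the labels seen early. This resembles feedback, which can increase capacity.

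For the two-level classes of~\cite{FF,BK}, built from binary functions of VC dimension $d$, the regret was reduced to $O(d\log^2 n)$ in~\cite{WHGS} and to $O(d\log n)$ by Wu and Szpankowski~\cite{WS}, even with adversarial labels. For general classes, the closest work is that of Bilodeau, Foster and Roy~\cite{BFR}, who determine the rates from the empirical Hellinger entropy up to logarithmic factors. Vituri and Feder~\cite{VF} give capacity formulas under misspecification when the law of the side information is known. All the bounds we know of for unknown $P$ estimate $R_n$ through a covering number, and so cannot identify its leading term. We compare $R_n$ with $C_n$ directly, without evaluating either one.

\subsection{Main Results}

The first result bounds the gap in~\eqref{eq:BK} in terms of the capacities $C_1,\dots,C_n$ alone. It makes no assumption on $\Fc$, and in particular allows probabilities equal to $0$ or $1$.

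\begin{theorem}\label{thm:main}
There is a constant $c$, depending only on $|\Yc|$, such that for every class $\Fc$, every $n\ge3$ and every $m\in[n]$,
\begin{equation}\label{eq:main}
0\le R_n-C_n\le c\,(\log n)^6\left(1+C_m+\max_{s\in[n]}\min\Big\{C_s,\ \frac{n\,C_s^2}{m\,s}\Big\}\right).
\end{equation}
\end{theorem}

For $0<\beta<1$, define
\[
\rho(\beta):=\begin{cases}\beta/(2-\beta),&\beta\le 1/2,\\[2pt] 2\beta^2/(1+\beta),&\beta\ge 1/2,\end{cases}
\qquad\text{so that }\rho(\beta)<\beta.
\]

\begin{corollary}[Redundancy--capacity theorem]\label{cor:main}
If $C_n=n^{\beta+o(1)}$ for some $\beta\in(0,1)$, then $R_n-C_n\le n^{\rho(\beta)+o(1)}$, and hence
\[
\lim_{n\to\infty}R_n/C_n=1.
\]
The same limit holds if $\log C_n\sim(\log n)^\gamma$ for some $\gamma\in(0,1)$.
\end{corollary}

A class whose Hellinger entropy at radius $\epsilon$, maximized over $P$, is $\epsilon^{-p+o(1)}$ has $\beta=p/(p+2)$~\cite{HO,YB}. Thus the corollary covers the usual nonparametric classes, Donsker or not. For Lipschitz regression functions on $[0,1]$, for instance, the regret is $n^{1/3+o(1)}$, and ignorance of $P$ adds at most $n^{1/5+o(1)}$ bits to it. Some growth condition is necessary: for classes with logarithmic capacity, $R_n/C_n$ can stay above any given constant (Proposition~\ref{prop:log}).

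The second result shows that both branches of $\rho$ are exact in the finite-horizon inequality.

\begin{theorem}\label{thm:tight}
Let $\Yc=\{0,1\}$ and $\beta\in(0,1)$. Let $\Delta_n(\beta)$ be the supremum of $R_n-C_n$ over all classes with $C_s\le s^\beta$ for every $s\in[n]$. There is $c=c(\beta)$ such that, for all large $n$,
\[
\frac{n^{\rho(\beta)}}{c\log n}\le\Delta_n(\beta)\le c\,n^{\rho(\beta)}(\log n)^6.
\]
\end{theorem}

Theorem~\ref{thm:main} is proved by minimax duality, and concerns the worst $P$. The third result needs probabilities bounded away from zero. In exchange it is constructive and competes with $C_n(P)$ for each $P$ separately.

\begin{theorem}\label{thm:explicit}
Suppose that $p_f(y|x)\ge\lambda>0$ for all $f,x,y$, and that $C_s\le As^\beta$ for all $s$, with $\beta\in(0,1)$. Let $\zeta:=\max\{0,2-1/\beta\}$. There is $c=c(A,\beta,\lambda,|\Yc|)$ such that the probability assignment $q^*$ of Section~\ref{sec:explicit} satisfies, for all $n\ge3$, all $P$ and $f$, and all $w\in[2,n]$,
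\begin{equation}\label{eq:explicit}
R_{n,P}(q^*,f)\le\Big(1+\frac{15}{\log n}\Big)C_n(P)+c(\log n)^c\big(C_{\lceil n/w\rceil}(P)+w\,n^{\zeta}\big).
\end{equation}
In particular, $\sup_fR_{n,P}(q^*,f)=(1+o(1))\,C_n(P)$ for every $P$ such that $\log C_n(P)/\log n$ has a limit greater than $\zeta$.
\end{theorem}

Note that $\zeta<\beta$, and that $\zeta=0$ when $\beta\le1/2$. For these classes Theorem~\ref{thm:explicit} answers~\cite[Open Problem 2]{BK} with an assignment that matches, to first order, the best player who is told $P$. We leave the following questions open.

\begin{OpenProblem}
Give an explicit probability assignment that attains~\eqref{eq:main} for every class.
\end{OpenProblem}

\begin{OpenProblem}
The extremal classes in Theorem~\ref{thm:tight} depend on $n$. Determine the largest possible order of $R_n-C_n$ for a fixed class with $C_n=\Theta(n^\beta)$.
\end{OpenProblem}

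\subsection{Organization and Notation}

Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:main}, \ref{sec:tight} and~\ref{sec:explicit} prove the three theorems from lemmas whose proofs are in the Appendix. Section~\ref{sec:disc} closes with a discussion.

\underline{Notation:} We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $[n]=\{1,\dots,n\}$. Entropy $H$, mutual information $I$ and divergence $D$ are in bits. For $a,b\in[0,1]$, $D(a\|b)$ is the divergence between the corresponding Bernoulli laws. We write $P\ell$ for the mean of a function $\ell$ under $P$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $|\Yc|$, and also on $A,\beta,\lambda$ where these appear. Always $n\ge3$.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{The Bayes Regret When $P$ is Unknown}

A \emph{joint prior} is a finitely supported law of a pair $(P,F)$. Given $(P,F)$, the data are generated as in Section~\ref{sec:intro}, so the pairs $(X_t,Y_t)$ are exchangeable. Put
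\[
a_t:=I(F;Y_t|X^t,Y^{t-1}).
\]
Suppose that $Y$ is a label drawn at a point $X$, that $\Gc$ is a collection of variables determining $X$, and that $Y$ is conditionally independent of $\Gc$ given $(F,X)$. Then
\begin{equation}\label{eq:mono}
I(F;Y|\Gc)=H(Y|\Gc)-H(Y|F,X).
\end{equation}
Thus adding other points or other labels to $\Gc$ cannot increase $I(F;Y|\Gc)$. In particular, $C_n(P)$ is nondecreasing in $n$ and $C_n(P)/n$ is nonincreasing.

\begin{lemma}\label{lem:bayes}
$R_n$ is the supremum of $\sum_{t=1}^na_t$ over all joint priors.
\end{lemma}

\begin{lemma}\label{lem:loo}
For every joint prior, $a_t\le 2C_t/t$.
\end{lemma}

Lemma~\ref{lem:loo} is a standard leave-one-out estimate. It already gives $R_n=O(C_n)$ when $C_n\asymp n^\beta$, but with a constant of order $1/\beta$. We use it only for a short initial part of the game.

\subsection{Capacity, Shattering and Estimation}

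Let $u_{f,y}(x):=\sqrt{p_f(y|x)}$. Let $d(\gamma)$ be the maximum over $y$ of the fat-shattering dimension of $\{u_{f,y}:f\in\Fc\}$. That is, $d(\gamma)\ge j$ if there are $y$, points $x_1,\dots,x_j$ and levels $z_1,\dots,z_j$ such that for each $\sigma\in\{\pm1\}^j$ some $f$ has $\sigma_i(u_{f,y}(x_i)-z_i)\ge\gamma$ for all $i$.

\begin{lemma}[Alon, Ben-David, Cesa-Bianchi and Haussler~\cite{ABCH}]\label{lem:abch}
Fix $y$ and $\alpha\in(0,1]$. On any set of at most $2n$ points, $\{u_{f,y}:f\in\Fc\}$ has an $\alpha$-cover in the supremum norm of log-size $\lesssim(1+d(\alpha/4))\log^2(2n/\alpha)$.
\end{lemma}

\begin{lemma}\label{lem:shatter}
If $j\le d(\gamma)$ and $s\ge j/\gamma^2$ are positive integers, then $C_s\ge j/4$.
\end{lemma}

The next lemma says that errors of size $\alpha$ are controlled by the dimension at scale $\alpha$ alone, however rich the class is at finer scales. It is proved by a tournament in the manner of Le Cam and Birg\'e~\cite{Birge}.

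\begin{lemma}\label{lem:est}
Fix $y$, $\alpha\in[1/(8\sqrt n),1]$ and $0\le k<n$. There is a randomized estimator $\widehat u$, computed from $k$ labeled samples and one further point $X\sim P$, such that for all $P$ and $f$,
\[
\Prob\big(|\widehat u-u_{f,y}(X)|>4\alpha\big)\lesssim\frac{(1+d(\alpha/4))\log^2n}{(k+1)\alpha^2}.
\]
\end{lemma}

\subsection{When the Capacity is Logarithmic}

The \emph{two-level class} of a family of binary functions $g$ consists of the laws $Y\sim\Ber(\theta_{g(x)})$ with $\theta_0,\theta_1\in[0,1]$~\cite{FF,BK}. For such classes~\eqref{eq:BK} can be far from tight. The example is a tree of shattered sets, of the kind introduced in~\cite{BHMHY}.

\begin{proposition}\label{prop:log}
For every integer $k\ge2$ there is a family of finite VC dimension whose two-level class has $C_n=O(\log n)$ and $\liminf_n R_n/C_n\ge k/(12\log k)$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

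Fix a joint prior and $m\in[n]$, and put $w:=n/m$. The obstacle to bounding $\sum_ta_t$ by $C_n$ is that the side information depends on $F$. However, given $X^m$, points \emph{resampled} from $X^m$ are independent of $F$, so $n$ labels drawn at such points carry at most $C_n$ bits about $F$. We exchange resampled labels for real ones, one at a time, and show that each exchange costs only a second-order term.

Simulating the future by resampling the past is an idea from online learning with random playout~\cite{RSS,WSS}. The one-at-a-time exchange is in the spirit of the interpolation method~\cite{BGT}.

\subsection{Exchanging resampled labels for real ones}

Let $J_1,J_2,\dots$ be i.i.d.\ uniform on $[m]$ and independent of $(P,F)$ and the data. Let $Z_j$ be a new label drawn at $X_{J_j}$, and let $Y'$ be a new label drawn at $X_1$. All labels are conditionally independent given $F$, the points and the indices. For $m\le t<n$ define
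\begin{align*}
\Gc_t&:=\big(X^{t+1},\ Y_{m+1}^t,\ J^{n-t-1},\ (Z_j:j<n-t,\ J_j\ne1)\big),\\
\mathbf Z_t&:=(Z_j:j<n-t,\ J_j=1).
\end{align*}
Thus $\Gc_t$ contains no label drawn at index $1$ or at index $t+1$, and $\mathbf Z_t$ consists of the resampled labels at index $1$.

\begin{lemma}\label{lem:exchange}
We have
\[
\sum_{t=m+1}^na_t\le C_n+\sum_{t=m}^{n-1}I(Y';\mathbf Z_t|\Gc_t).
\]
\end{lemma}

\subsection{Repeated labels at one point}

The error term in Lemma~\ref{lem:exchange} measures how much labels at one point say about another label at the same point. If the pmf at that point is known to within $\delta$, a label carries about $\delta^2$ bits on $F$, but two labels share only about $\delta^4$ bits.

\begin{lemma}\label{lem:repeat}
Let $p$ be a random pmf on $\Yc$, let $p'$ be an independent copy, and let $\delta:=\max_y|\sqrt{p(y)}-\sqrt{p'(y)}|$. If $Y',Z_1,\dots,Z_N$ are i.i.d.\ from $p$ given $p$, then
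\[
I(Y';Z^N)\lesssim\Big(\E\big[\delta^2\min\{1,N\delta^2\}\big]+\frac1n\Big)\log n.
\]
\end{lemma}

We apply Lemma~\ref{lem:repeat} conditionally on $\Gc_t$, with $p=p_F(\cdot|X_1)$, and write $\delta_t$ for the resulting $\delta$. The length $N$ of $\mathbf Z_t$ is determined by $\Gc_t$ and is binomial with mean at most $w$. By the Chernoff bound, $N\le6w\log n$ except with probability $1/n$. Splitting the range of $\delta_t$ dyadically gives
\begin{equation}\label{eq:dyadic}
I(Y';\mathbf Z_t|\Gc_t)\lesssim\Big(\frac1n+\sum_a a^2\min\{1,wa^2\}\,\Prob(\delta_t>a)\Big)\log^2n,
\end{equation}
where $a$ runs over the powers of $1/2$ in $[n^{-1/2},1]$.

Now $\Gc_t$ contains $t-m$ labeled samples and the point $X_1$, and $(\Gc_t,p)$ has the same law as $(\Gc_t,p')$. If $\delta_t>a$, then for some $y$ one of $\sqrt{p(y)}$ and $\sqrt{p'(y)}$ is more than $a/2$ away from the estimator of Lemma~\ref{lem:est} with $\alpha=a/8$. With $\gamma:=a/32$, it follows that
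\begin{equation}\label{eq:sumt}
\sum_{t=m}^{n-1}a^2\,\Prob(\delta_t>a)
\lesssim\sum_{k=1}^{n}\min\Big\{a^2,\frac{(1+d(\gamma))\log^2n}{k}\Big\}
\lesssim(1+j)\log^3n,
\end{equation}
where $j:=\min\{d(\gamma),\lfloor n\gamma^2\rfloor\}$.

If $j\ge1$, let $s:=\lceil j/\gamma^2\rceil\le n$. Lemma~\ref{lem:shatter} gives $j\le4C_s$, and hence $\gamma^2\le2j/s\le8C_s/s$. Therefore
\begin{equation}\label{eq:tocap}
j\min\{1,wa^2\}\lesssim\min\{C_s,\ wC_s^2/s\}.
\end{equation}
There are $O(\log n)$ values of $a$, so~\eqref{eq:dyadic}--\eqref{eq:tocap} yield
\[
\sum_{t=m}^{n-1}I(Y';\mathbf Z_t|\Gc_t)\lesssim\Big(1+\max_{s\in[n]}\min\{C_s,\ wC_s^2/s\}\Big)\log^6n.
\]
By Lemma~\ref{lem:loo}, $\sum_{t\le m}a_t\lesssim C_m\log n$. Theorem~\ref{thm:main} now follows from Lemmas~\ref{lem:exchange} and~\ref{lem:bayes}. \qed

\subsection{Choice of $m$}\label{sec:choice}

Suppose that $C_s\le As^\beta$ for $s\in[n]$. The maximum in~\eqref{eq:main} is then $\lesssim\max_{s\le n}\min\{s^\beta,ws^{2\beta-1}\}$.
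\begin{enumerate}
\item If $\beta\le1/2$, this is at most $w^{\beta/(1-\beta)}$, and we take $m=\lceil n^{1/(2-\beta)}\rceil$.
\item If $\beta\ge1/2$, it is at most $n^{2\beta}/m$, and we take $m=\lceil n^{2\beta/(1+\beta)}\rceil$.
\end{enumerate}
In both cases $R_n-C_n\lesssim n^{\rho(\beta)}\log^6n$. This proves the upper bound in Theorem~\ref{thm:tight} and, as $\rho$ is continuous, the first part of Corollary~\ref{cor:main}.

For the second part take $m=\lceil\sqrt n\,\rceil$. Terms with $s>n^{2/3}$ are at most $n^{-1/6}C_n^2=o(1)$. Hence $R_n-C_n\lesssim(1+C_{\lceil n^{2/3}\rceil})\log^6n=C_n^{(2/3)^\gamma+o(1)}=o(C_n)$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

It remains to prove the lower bound. We build a class with two sources of uncertainty. The first is a string of $k$ bits. The second lives on a subset of $\Xc$ whose points are shares of that string in Shamir's secret sharing scheme~\cite{Shamir}. A player who does not know $P$ pays for the string before enough shares have arrived, and pays for the second source as well. No fixed $P$ can extract both payments in full.

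\subsection{The class}

The parameters are integers $k,r,N\ge1$, a number $b\in(0,1/12]$, and numbers $p_\pm$ with
\[
\theta-b\le p_-<\theta<p_+\le\theta+b,\qquad\theta:=\tfrac12-2b.
\]
Let $\mathbb K$ be a finite field of characteristic $2$ with more than $\max\{2^k,N\}$ elements, and let $U\subset\mathbb K\setminus\{0\}$ have $N$ elements. For a polynomial $\omega$ over $\mathbb K$ of degree at most $r$, let $G_\omega:=\{(u,\omega(u)):u\in U\}$. Let $\chi(\omega)\in\{0,1\}^k$ consist of the first $k$ coordinates of $\omega(0)$ in a fixed basis over $\mathbb F_2$. Two facts will be used:
\begin{enumerate}
\item If $\omega\ne\omega'$, then $|G_\omega\cap G_{\omega'}|\le r$.
\item If $\omega$ is uniform, then $\chi(\omega)$ is uniform and independent of the values of $\omega$ at any $r$ points of $U$.
\end{enumerate}

Let $\Xc:=[k]\times((U\times\mathbb K)\cup\{*\})$. A hypothesis is a pair $(\omega,\sigma)$ with $\sigma\in\{-,+\}^U$. At $x=(i,z)$ its label is
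\[
Y=\chi_i(\omega)\oplus\xi,\qquad
\xi\sim\begin{cases}\Ber(p_{\sigma(u)}),&z=(u,\omega(u)),\\ \Ber(\theta),&z\notin G_\omega.\end{cases}
\]
All label probabilities are within $3b$ of $1/2$, so comparison with the uniform assignment gives $C_s\le52sb^2$.

Consider the following joint prior, with a parameter $\alpha\in(0,1]$. The polynomial $\omega$ is uniform, and the signs $\sigma(u)$ are i.i.d.\ and independent of $\omega$. Under $P=P_\omega$, the index $i$ is uniform. Independently, $z$ is uniform on $G_\omega$ with probability $\alpha$, and equals $*$ otherwise.

\begin{lemma}\label{lem:causal}
Let $m:=\lceil3k/b^2\rceil\le n$. Then
\[
R_n\ge0.97\,k\,\Prob\big(\Bin(m,\alpha)\le r\big)+I(\sigma;Y^n|\omega,X^n).
\]
\end{lemma}

\begin{lemma}\label{lem:capub}
(a) $C_n\le\max\{k,N\}+(r+1)\log(2n+1)+1$.

(b) Suppose that $D(p_-\|\theta)=D(p_+\|\theta)=\kappa$. Then $C_s\le k+s\kappa$ for all $s$. If moreover $j:=\lfloor n/(4r)\rfloor$ satisfies $2\le j\le1/\kappa$, and $k\le\min\{n\kappa/4,\ 2^{-10}rj^2\kappa^2\}$, then $C_n\le n\kappa+1$.
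\end{lemma}

In both cases below, $n$ is large and $b$ is defined by $52b^2=2^{-1/\beta}(2k)^{1-1/\beta}$. Then $m\asymp k^{1/\beta}$, and
\begin{equation}\label{eq:profile}
\min\{52sb^2,2k\}\le(52sb^2)^\beta(2k)^{1-\beta}=s^\beta/2.
\end{equation}

\subsection{When $\beta\le1/2$}

Take $k=\lfloor c_0(n/\log n)^{\beta/(2-\beta)}\rfloor$ for a small constant $c_0$, together with
\[
N=k,\qquad r=\Big\lfloor\frac{k}{10\log n}\Big\rfloor,\qquad\alpha=\frac{r}{10m},\qquad p_\pm=\theta\pm b,
\]
and uniform signs. Lemma~\ref{lem:capub}(a) gives $C_n\le1.2k$. By~\eqref{eq:profile}, $C_s\le s^\beta$ for $s\in[n]$.

The Bhattacharyya coefficient of $\Ber(p_-)$ and $\Ber(p_+)$ is at most $1-2b^2$. Given $\omega$, each sign can therefore be decoded with error probability at most $\exp(-2b^2\alpha n/k)$. Since
\[
\frac{b^2\alpha n}{k}\asymp\frac{n}{k^{(2-\beta)/\beta}\log n},
\]
this probability is at most $e^{-6}$ when $c_0$ is small. The binary entropy of $e^{-6}$ is less than $0.03$, so the Fano inequality gives $I(\sigma;Y^n|\omega,X^n)\ge0.97k$. By the Markov inequality, the probability in Lemma~\ref{lem:causal} is at least $0.9$. Hence $R_n\ge1.8k$ and $R_n-C_n\ge0.6k$.

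\subsection{When $\beta>1/2$}

Take $k=\lfloor c_0n^{2\beta^2/(1+\beta)}\rfloor$, together with
\[
N=n^3,\qquad r=m,\qquad\alpha=1,\qquad\kappa=n^{\beta-1}/2.
\]
For fixed $c_0$, the order of $m$ is $n^{2\beta/(1+\beta)}$, so $m=o(n)$ and $n\kappa=o(m)$. Also $b^2\asymp m^{\beta-1}$, so $\kappa=o(b^2)$. By the Pinsker inequality we can thus choose admissible $p_\pm$ with $D(p_\pm\|\theta)=\kappa$. Choose the law of the signs so that $\E p_{\sigma(u)}=\theta$.

By Lemma~\ref{lem:capub}(b) and~\eqref{eq:profile}, $C_s\le s^\beta/2+s\kappa\le s^\beta$ for $s\in[n]$. Moreover, $2\le j\le1/\kappa$, $k=o(n\kappa)$, and $rj^2\kappa^2\asymp n^{2\beta}k^{-1/\beta}$. The last quantity exceeds $2^{10}k$ when $c_0$ is small, and so $C_n\le n\kappa+1$.

The $n$ sampled elements of $U$ are distinct with probability at least $1-1/n$. In that case, given $\omega$, each label carries exactly $\kappa$ bits about its own sign. Thus $I(\sigma;Y^n|\omega,X^n)\ge n\kappa-1$, and Lemma~\ref{lem:causal} gives $R_n-C_n\ge0.97k-2$. \qed

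\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:explicit}

For a finitely supported prior $\pi$, let $q_\pi$ be the mixture probability assignment, $q_\pi(y^t|x^t)=\sum_f\pi(f)p_f(y^t|x^t)$. Bhatt and Kim~\cite{BK}, following Lazaric and Munos~\cite{LM}, split time into epochs and mix uniformly over a cover built from the past side information. We keep this architecture, but use epochs that grow faster and the capacity-achieving prior of the empirical distribution.

Throughout, $\epsilon:=1/\log n$ and $h^+:=\lceil(1+\epsilon)^2h\rceil$ for an integer $h\ge1$. For $f,g$ in the convex hull $\conv\,\Fc$, let $\ell_{f,g}(x):=D(p_f(\cdot|x)\|p_g(\cdot|x))$.

\subsection{Changing the law of the side information}

\begin{lemma}\label{lem:change}
Let $P,Q$ be laws on $\Xc$ and $\eta\ge0$. Suppose that $P\ell_{f,g}\le(1+\epsilon)Q\ell_{f,g}+\eta$ for all $f,g\in\conv\,\Fc$. Then for every $\pi$, $f\in\Fc$ and $h\ge1$,
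\[
R_{h,P}(q_\pi,f)\le R_{h^+,Q}(q_\pi,f)+h^+\eta+\frac2\epsilon\log\frac1\lambda.
\]
\end{lemma}

The next lemma is a relative deviation bound of the kind known for smooth losses~\cite{SST}. We prove the version that we need.

\begin{lemma}\label{lem:uniform}
Let $\Ph$ be the empirical distribution of $m\le n$ i.i.d.\ points from $P$. Let $\eta$ be the least nonnegative number for which the hypothesis of Lemma~\ref{lem:change} holds both for the pair $(P,\Ph)$ and for the pair $(\Ph,P)$. Then $\E\eta\lesssim m^{\zeta-1}(\log n)^c$ for some $c=c(\beta)$.
\end{lemma}

\subsection{Epoch-based capacity-achieving mixture}

Fix $w\in\{2,4,\dots,2^{\lceil\log n\rceil}\}$ and let $n_j:=\lceil n/w^j\rceil$. Define an assignment $q^{(w)}$ as follows.
\begin{enumerate}
\item In round $1$, use the uniform pmf.
\item For each nonempty epoch $m<t\le h$, where $(m,h)=(n_{j+1},n_j)$, let $\Ph$ be the empirical distribution of $X^m$. Choose a prior $\widehat\pi$ with
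\begin{equation}\label{eq:pihat}
\sup_fR_{h^+,\Ph}(q_{\widehat\pi},f)\le C_{h^+}(\Ph)+1,
\end{equation}
and run $q_{\widehat\pi}$ on the data of this epoch.
\end{enumerate}
A prior satisfying~\eqref{eq:pihat} exists by the classical redundancy--capacity theorem~\cite{Gallager,DL}. Indeed, $\Ph$ has finite support, the minimax distribution is a limit of finite mixtures, and all probabilities are bounded below. Finally, let $q^*(y^n|x^n)$ be the average of $q^{(w)}(y^n|x^n)$ over the $\lceil\log n\rceil$ values of $w$. This is a causal assignment whose regret exceeds that of each $q^{(w)}$ by at most $\log\lceil\log n\rceil$.

Consider one epoch, condition on $X^m$, and let $\eta$ be as in Lemma~\ref{lem:uniform}. By Lemma~\ref{lem:change} and~\eqref{eq:pihat}, the regret in the epoch is at most
\[
R_{h,P}(q_{\widehat\pi},f)\le C_{h^+}(\Ph)+O(h\eta+\log n).
\]
Now apply Lemma~\ref{lem:change} with the two laws exchanged, average over $f\sim\pi$, and take the supremum over $\pi$. Since $C_s(P)/s$ is nonincreasing and at most $\log|\Yc|$,
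\[
C_{h^+}(\Ph)\le C_{h^{++}}(P)+O(h\eta+\log n)\le(1+\epsilon)^4C_h(P)+O(h\eta+\log n).
\]
As $h\le wm$, Lemma~\ref{lem:uniform} gives $h\,\E\eta\lesssim wn^\zeta(\log n)^c$. There are at most $\lceil\log n\rceil$ epochs, and all but the last have $h\le\lceil n/w\rceil$. Summing over them and using $(1+\epsilon)^4\le1+15\epsilon$ proves~\eqref{eq:explicit} when $w$ is a power of $2$. Other values of $w$ are rounded up.

If $C_n(P)=n^{\beta'+o(1)}$ with $\beta'>\zeta$, take $w=n^{(\beta'-\zeta)/2}$. The second term in~\eqref{eq:explicit} is then $o(C_n(P))$, and~\eqref{eq:cap} is the matching lower bound. \qed

\section{Discussion}\label{sec:disc}

When the capacity grows like a power $n^\beta$ with $0<\beta<1$, the minimax regret with causal side information of unknown law equals the conditional capacity to first order. Any leading constant computed for $C_n$ is therefore also the leading constant of $R_n$. The reason is that, in a nonparametric class, most of the information arrives through small differences between hypotheses. Such differences need many labels to resolve, and the unlabeled points reveal their geometry well before the labels do. In a two-level VC class the differences are large, there is no such head start, and the equivalence can fail.

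Several limitations remain. We do not locate the exact boundary between logarithmic capacity, where the equivalence can fail, and capacity $2^{(\log n)^\gamma}$, where it holds. The labels are assumed to follow a member of the class. The assignment $q^*$ depends on the horizon, and we make no claim about the cost of computing it.

\appendix

\section{Skipped Proofs from Section~\ref{sec:prelim}}

We use the following test twice. Let $0<u_0<u_1<1$, and let $\Lambda$ be the likelihood ratio of $\Ber(u_1^2)$ to $\Ber(u_0^2)$. If $B\sim\Ber(u^2)$, then
\begin{equation}\label{eq:test}
\E\Lambda(B)^{1/2}\le1-\tfrac12(u_1-u_0)^2\ \text{ for }u\le u_0,
\qquad
\E\Lambda(B)^{-1/2}\le1-\tfrac12(u_1-u_0)^2\ \text{ for }u\ge u_1.
\end{equation}
Indeed, $\Lambda$ is increasing, so both expectations are at most the Bhattacharyya coefficient of the two laws.

\subsection{Proof of Lemma~\ref{lem:bayes}}

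Under a joint prior, the best assignment is the conditional law of $Y_t$ given $(X^t,Y^{t-1})$. By~\eqref{eq:mono}, its average regret is $\sum_ta_t$. This gives one inequality.

For the other, restrict to assignments whose probabilities are all at least $\tau$, where $0<\tau<1/|\Yc|$. They form a compact convex set in the product topology, on which the regret is convex and continuous. The average regret is linear in the joint prior, so the minimax theorem~\cite{Sion} applies. Mixing the Bayes assignment with the uniform pmf puts it in this set at a cost of at most $-n\log(1-\tau|\Yc|)$. Let $\tau\to0$.

\subsection{Proof of Lemma~\ref{lem:loo}}

By exchangeability, $I(F;Y_i|X^t,Y_{[t]\setminus\{i\}})=a_t$ for every $i\in[t]$. The chain rule and~\eqref{eq:mono} give $I(F;Y_S|X^t)\ge|S|a_t$ for every $S\subseteq[t]$.

Draw $t$ i.i.d.\ uniform indices from $[t]$, and a new label at each. Given $X^t$, the selected points are i.i.d.\ from the empirical distribution and independent of $F$. So these labels carry at most $C_t$ bits about $F$. Keeping one label for each index in the set $S$ of selected indices, we obtain $C_t\ge a_t\E|S|\ge ta_t/2$.

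\subsection{Proof of Lemma~\ref{lem:shatter}}

Let $P$ be uniform on $j$ shattered points. Let $\sigma$ be uniform, and let $F$ be a hypothesis realizing $\sigma$. Decode $\sigma_i$ from the indicators of $\{Y_t=y\}$ at the visits to $x_i$, using the likelihood ratio test with $u_0=z_i-0.9\gamma$ and $u_1=z_i+0.9\gamma$. By~\eqref{eq:test} and the Markov inequality, the error probability is at most $(1-1.62\gamma^2/j)^s\le e^{-1.62}<1/5$. The signs are independent and the binary entropy of $1/5$ is less than $3/4$. The Fano inequality gives $I(F;Y^s|X^s)\ge j/4$.

\subsection{Proof of Lemma~\ref{lem:est}}

First suppose that there are $k+1$ labeled points and that each label is \emph{kept} independently with probability $1/2$. The procedure sees all the points but only the kept labels. Let $\Uc$ be an ordered $\alpha$-cover from Lemma~\ref{lem:abch}, with values in $[0,1]$, chosen as a function of the unordered set of points.

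For $g,g'\in\Uc$, let $S(g,g'):=\{i:|g(X_i)-g'(X_i)|>3\alpha\}$. For $i\in S(g,g')$, move each of $g(X_i)$ and $g'(X_i)$ a distance $\alpha$ toward the other, and square the results. This gives two Bernoulli laws for the indicator of $\{Y_i=y\}$, one attached to $g$ and one to $g'$. Say that $g$ \emph{beats} $g'$ if the kept indicators in $S(g,g')$ have strictly larger likelihood under the laws attached to $g$. Say that $g$ and $g'$ are \emph{far} if $|S(g,g')|\ge M:=4\alpha^{-2}\ln(n|\Uc|)$. Output the first $\widehat g\in\Uc$ that beats every element far from it, or the first element of $\Uc$ if there is none.

Condition on the points, and let $g^*\in\Uc$ be within $\alpha$ of $u_{f,y}$. By~\eqref{eq:test} and the Markov inequality, $g^*$ fails to beat $g$ with probability at most $(1-\alpha^2/4)^{|S(g^*,g)|}$. So with probability at least $1-1/n$, it beats every element far from it. On this event $\widehat g$ is not far from $g^*$, because two elements cannot beat each other. Then $|\widehat g(X_i)-u_{f,y}(X_i)|\le4\alpha$ for all but at most $M$ indices.

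By symmetry, the probability of an error larger than $4\alpha$ at the last index is at most $\E M/(k+1)+1/n$. Conditioning on the last label not being kept at most doubles this probability, and gives an estimator that does not use that label. Lemma~\ref{lem:abch} bounds $M$ as required.

\subsection{Proof of Proposition~\ref{prop:log}}

Let $\Xc$ consist of the pairs $(v,i)$, where $v$ is a finite word over the alphabet $\{0,1\}^k$ and $i\in[k]$. For an infinite word $\omega$, let $g_\omega(v,i)$ be the $i$-th bit of the letter $\omega_{|v|+1}$ if $v$ is a prefix of $\omega$, and $0$ otherwise.

On $n$ points, $g_\omega$ is determined by the longest prefix of $\omega$ that appears among them, if any, and by the next letter. There are thus at most $n2^k+1$ patterns, so the VC dimension is finite. A uniform mixture over the patterns, with Krichevsky--Trofimov mixtures~\cite{KT} for $\theta_0$ and $\theta_1$, gives $C_n\le2\log n+k+O(1)$.

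Let $L:=\lfloor\log(n/4)/\log k\rfloor$. Take $\theta_0=0$ and $\theta_1=1$, let the first $L$ letters of $\omega$ be uniform, and fix the rest. For $0\le j<L$, give each of the $k$ points $(\omega^j,i)$ a mass proportional to $k^{-j}$. Each such point has mass at least $2/n$, and all deeper points together have at most twice its mass. So with probability at least $1/3-e^{-2}>1/6$, it appears by time $n$ and before every deeper point. At such a first appearance its label is uniform given the past. By Lemma~\ref{lem:bayes}, $R_n\ge kL/6$.

\section{Skipped Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:exchange}}

Let $h_0:=H(Y_1|F,X_1)$, $W_j:=(J_j,Z_j)$ and $B_t:=(X^t,Y_{m+1}^t)$. For $m\le t\le n$ define
\[
V_t:=I(F;W^{n-t}|B_t)=H(W^{n-t}|B_t)-(n-t)(\log m+h_0).
\]
Clearly $V_n=0$. Given $B_m=X^m$, the points $X_{J_j}$ are i.i.d.\ from the empirical distribution and independent of $F$, so $V_m\le C_n$.

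Fix $m\le t<n$. Write $B:=(B_t,X_{t+1})$ and $W:=W^{n-t-1}$. Conditioning reduces entropy, and the indices in $[m]$ play symmetric roles, so
\begin{align}
H(W^{n-t}|B_t)&\ge H(W|B)+\log m+H(Z_{n-t}|J_{n-t},B,W)\nonumber\\
&=H(W|B)+\log m+H(Y'|B,W).\label{eq:ex1}
\end{align}
Expanding $H(Y_{t+1},W|B)$ in two ways gives
\begin{equation}\label{eq:ex2}
H(W|B)-H(W|B_{t+1})=H(Y_{t+1}|B)-H(Y_{t+1}|B,W).
\end{equation}
By~\eqref{eq:mono}, $a_{t+1}\le H(Y_{t+1}|B)-h_0$. Combining this with~\eqref{eq:ex1} and~\eqref{eq:ex2},
\begin{equation}\label{eq:ex3}
a_{t+1}\le V_t-V_{t+1}+H(Y_{t+1}|B,W)-H(Y'|B,W).
\end{equation}
The pairs $(B,W)$ and $(\Gc_t,\mathbf Z_t)$ determine each other. Since $\Gc_t$ contains no label at index $1$ or $t+1$, exchanging $X_1$ with $X_{t+1}$ shows that $H(Y_{t+1}|\Gc_t)=H(Y'|\Gc_t)$. The difference of the last two entropies in~\eqref{eq:ex3} is therefore at most
\[
H(Y'|\Gc_t)-H(Y'|\Gc_t,\mathbf Z_t)=I(Y';\mathbf Z_t|\Gc_t).
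\]
Summing~\eqref{eq:ex3} over $t$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:repeat}}

For pmfs $\mu,\nu$, let $T(\mu,\nu):=\sum(\mu-\nu)^2/(\mu+\nu)$. This quantity is jointly convex, is at most $2$, and is at most $2\sum(\sqrt\mu-\sqrt\nu)^2$. The last sum is subadditive over products. Hence $T(p,p')\lesssim\delta^2$ and $T(p^N,p'^N)\lesssim\min\{1,N\delta^2\}$.

Let $\mu$ be the joint law of $(Y',Z^N)$, and $\nu$ the product of its two marginals. Then
\[
\mu=\E\,\frac{p\otimes p^N+p'\otimes p'^N}{2},\qquad
\nu=\E\,\frac{p\otimes p'^N+p'\otimes p^N}{2}.
\]
The two pmfs inside the expectations have difference $\frac12(p-p')\otimes(p^N-p'^N)$ and sum $\frac12(p+p')\otimes(p^N+p'^N)$. By convexity,
\begin{equation}\label{eq:tri}
T(\mu,\nu)\le\tfrac12\E\big[T(p,p')\,T(p^N,p'^N)\big]\lesssim\E\big[\delta^2\min\{1,N\delta^2\}\big].
\end{equation}

Let $L:=\mu/\nu$ and $\phi(L):=L\ln L-L+1$, so that $I(Y';Z^N)\ln2=\sum\nu\phi(L)$. We have $\phi(L)\le(L-1)^2$ for $L\le3$, and $\phi(L)\le L\ln L$ for $L\ge3$. It follows that
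\[
\phi(L)\le4\ln n\,\frac{(L-1)^2}{L+1}\quad\text{if }L\le n,
\qquad
\phi(L)\le\frac{\ln n}{n}L^2\quad\text{if }L>n.
\]
Also $\sum\nu L^2=\sum_{y,z^N}\mu(y|z^N)\mu(z^N|y)\le|\Yc|$. Thus $I(Y';Z^N)\le(4T(\mu,\nu)+|\Yc|/n)\log n$, and~\eqref{eq:tri} finishes the proof.

\section{Skipped Proofs from Section~\ref{sec:tight}}

\subsection{Proof of Lemma~\ref{lem:causal}}

Write $\chi=\chi(\omega)$. By the chain rule,
\[
a_t\ge I(\chi;Y_t|X^t,Y^{t-1})+I(\sigma;Y_t|\omega,X^t,Y^{t-1}).
\]
Given $\omega$, the points are i.i.d.\ and independent of $\sigma$, so the second terms sum to $I(\sigma;Y^n|\omega,X^n)$.

Of the first terms we keep those with $t\le m$. Let $S$ be the set of times $t\le m$ at which $z\ne*$. Conditioning on $S$ changes none of these terms, because $X^t$ determines $S\cap[t]$ and the rest of $S$ is independent of $(\chi,X^t,Y^t)$. Fix $S$ with $|S|\le r$. Then $X^m$ is independent of $(\chi,\sigma)$. Every observed $z\ne*$ lies on $G_\omega$, so the law of a label depends only on $(\chi,\sigma)$ and its own point. Hence $I(\chi;X_t|X^{t-1},Y^{t-1})=0$ for $t\le m$, and the kept terms sum to $I(\chi;X^m,Y^m)$.

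Every noise parameter is at most $1/2-b$. By the Chernoff bound, a majority vote among the samples with first coordinate $i$ recovers $\chi_i$ with error probability at most $(1-2b^2/k)^m\le e^{-6}$. The Fano inequality gives $I(\chi;X^m,Y^m)\ge0.97k$. Average over $S$ and apply Lemma~\ref{lem:bayes}.

\subsection{Proof of Lemma~\ref{lem:capub}}

It suffices to bound $I(F;Y^n)$ for every fixed $x^n$ and every prior.

(a) We count the restrictions of the class to $x^n$. If $G_\omega$ contains at most $r$ distinct observed values of $z$, the restriction is determined by $\chi(\omega)$, these values and their signs. This leaves at most $2^k(2n+1)^r$ possibilities. Otherwise $r+1$ of the observed values determine $\omega$, which leaves at most $n^{r+1}2^N$ possibilities. The information is at most the logarithm of the total.

(b) For $\chi\in\{0,1\}^k$, let $q_\chi$ be the law of the labels with string $\chi$ and i.i.d.\ $\Ber(\theta)$ noise. Let $\bar q$ be the uniform mixture of the $q_\chi$. Let $n(G)$ be the number of samples with $z\in G$. For $f=(\omega,\sigma)$,
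\begin{equation}\label{eq:ref}
D(p_f\|q_{\chi(\omega)})=\kappa\,n(G_\omega),\qquad D(p_f\|\bar q)\le k+\kappa\,n(G_\omega).
\end{equation}
The second bound holds for any sample size and gives $C_s\le k+s\kappa$. For the remaining assertion we distinguish two cases.

\emph{Case 1: $n(G)<n/2$ whenever $|G|\le r$.} Let $\omega^*$ maximize $n(G_\omega)$. For $\omega\ne\omega^*$ we have $2n(G_\omega)\le n+n(G_\omega\cap G_{\omega^*})\le3n/2$. By~\eqref{eq:ref} and $k\le n\kappa/4$, every $p_f$ is within divergence $n\kappa$ of $q_{\chi(\omega^*)}$ or of $\bar q$. Averaging these two laws gives $I(F;Y^n)\le n\kappa+1$.

\emph{Case 2: some $r$ values of $z$ account for at least $n/2$ samples.} Since $rj\le n/4$, we can form $r$ disjoint groups of $j$ samples, with $z$ constant within each group. We claim that if $p$ has any law on $\{p_-,\theta,p_+\}$ and $\xi_1,\dots,\xi_j$ are i.i.d.\ $\Ber(p)$ given $p$, then
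\begin{equation}\label{eq:defect}
I(p;\xi_1)\le\kappa,\qquad I(p;\xi^j)\le j\kappa-2^{-10}j^2\kappa^2.
\end{equation}
Given the claim, subadditivity over the groups and the remaining samples yields
\[
I(F;Y^n)\le H(\chi)+I(F;Y^n|\chi)\le k+n\kappa-2^{-10}rj^2\kappa^2\le n\kappa.
\]

The first part of~\eqref{eq:defect} holds because $D(p\|\theta)\le\kappa$. For the second, let $v:=\Var\,p$. The Pinsker inequality gives $v\le\kappa$. As $p\in[1/4,1/2]$, the chi-square bound on divergence gives $I(p;\xi_1)\le8v$. If $v\le\kappa/16$, then $I(p;\xi^j)\le j\kappa/2$, which suffices because $j\kappa\le1$. Otherwise let $S_i:=\xi_1+\dots+\xi_i$. For $1\le i<j$, the Pinsker and Cauchy--Schwarz inequalities give
\[
I(\xi_{i+1};\xi^i)\ge2\,\Var\big(\E[p|\xi^i]\big)\ge\frac{2\,\mathrm{Cov}(p,S_i)^2}{\Var\,S_i}\ge\frac{2i^2v^2}{i/4+i^2v}\ge iv^2.
\]
Hence $I(p;\xi^j)=jI(p;\xi_1)-\sum_{i<j}I(\xi_{i+1};\xi^i)\le j\kappa-j^2v^2/4$, and~\eqref{eq:defect} follows.

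\section{Skipped Proofs from Section~\ref{sec:explicit}}

\subsection{Proof of Lemma~\ref{lem:change}}

For a finite list $\mathbf x$ of points, let $K(\mathbf x):=D(p_f(\cdot|\mathbf x)\|q_\pi(\cdot|\mathbf x))$. This does not depend on the order of the list, and $R_{s,P}(q_\pi,f)=\E K(X^s)$. Appending a point $x$ increases $K$ by $\E\ell_{f,g}(x)\in[0,\log(1/\lambda)]$, where $g\in\conv\,\Fc$ is the posterior mean given the labels on $\mathbf x$.

For $u\in[0,1]$, fill $h^+$ slots independently. Each slot receives a point from $Q$ with probability $1-u$, a point from $P$ with probability $u/(1+\epsilon)$, and nothing otherwise. Let $\varphi(u)$ be the mean of $K$ on the resulting list. With $g$ computed from $h^+-1$ slots,
\[
\varphi'(u)=h^+\,\E\Big[\frac{P\ell_{f,g}}{1+\epsilon}-Q\ell_{f,g}\Big]\le h^+\eta.
\]
We have $\varphi(0)=R_{h^+,Q}(q_\pi,f)$ and $\varphi(1)=\E R_{B,P}(q_\pi,f)$, where $B\sim\Bin(h^+,1/(1+\epsilon))$. Since $\E B\ge(1+\epsilon)h$ and $\Var\,B\le2\epsilon h$, the Chebyshev inequality gives $\Prob(B<h)\le2/(\epsilon h)$. The lemma follows from
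\[
R_{h,P}(q_\pi,f)\le\varphi(1)+h\log(1/\lambda)\,\Prob(B<h).
\]

\subsection{Proof of Lemma~\ref{lem:uniform}}

Let $\nu:=\max\{2,\,2\beta/(1-\beta)\}$, so that $\zeta=1-2/\nu$. All covers below are in the supremum norm on a fixed set of at most $2m$ points, at scales $\alpha$ with $\log(1/\alpha)\lesssim\log n$.

\emph{Covering the losses.} If $\gamma\le1$ and $1\le j\le d(\gamma)$, Lemma~\ref{lem:shatter} gives $j\le4A(2j/\gamma^2)^\beta$. Hence $d(\gamma)\lesssim\gamma^{-\nu}$. By Lemma~\ref{lem:abch}, the functions $(x,y)\mapsto p_f(y|x)$ have $\alpha$-covers of log-size $\lesssim\alpha^{-\nu}\log^2n$.

We pass to the convex hull by Maurey's sampling argument~\cite{Pisier}. Let $J:=\lceil\log(2/\alpha)\rceil$. Let $f_j$ approximate $p_f$ in the $2^{-j}$-cover, with $f_0=0$. Then $p_f$ is within $\alpha/2$ of $\sum_{j=1}^J(f_j-f_{j-1})$. The $j$-th difference has norm at most $3\cdot2^{-j}$ and ranges over a set of log-size $\lesssim2^{j\nu}\log^2n$. By the Hoeffding inequality and a union bound over the coordinates, every convex combination of $j$-th differences is within $\alpha/(2J)$ of an average of $O(4^{-j}\alpha^{-2}\log^3n)$ of them. Summing over $j$, we find that $\conv\,\Fc$ has $\alpha$-covers of log-size $\lesssim\alpha^{-\nu}\log^6n$. After doubling $\alpha$, their elements can be taken in $\conv\,\Fc$.

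On pmfs bounded below by $\lambda$, the derivatives of $D(p\|p')$ along the simplex are $\lesssim\|p-p'\|_1\lesssim\sqrt{D(p\|p')}$. So $\sqrt D$ is Lipschitz there. Consequently, the functions $\sqrt{\ell_{f,g}}$ also have $\alpha$-covers of log-size $\lesssim\alpha^{-\nu}\log^6n$.

\emph{Symmetrization.} Let $\tau:=\epsilon/7$, so that $(1+\tau)^3\le1+\epsilon$. Let $\Ph'$ be an independent copy of $\Ph$, and let $\ell$ range over the functions $\ell_{f,g}$, which include $0$. The Jensen inequality and the layer-cake formula give
\[
\E\eta\le2\,\E\sup_\ell\big[\Ph\ell-(1+\tau)^3\Ph'\ell\big]\le4\int_0^{\sqrt{\log(1/\lambda)}}a\,\psi(a)\,da,
\]
where
\[
\psi(a):=\E\sup_\ell\Big[\Ph\big(\sqrt\ell>a\big)-(1+\tau)\Ph'\Big(\sqrt\ell>\frac a{1+\tau}\Big)\Big]\le1.
\]
Fix $a\ge m^{-1/\nu}$, and take a $(\tau a/4)$-cover of the functions $\sqrt\ell$ on the unordered double sample. Thresholding its elements midway between $a/(1+\tau)$ and $a$ gives a family $\mathcal S$ of sets. For every $\ell$, some $S\in\mathcal S$ lies between the two level sets in $\psi(a)$.

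Now swap the $i$-th points of the two samples with probability $1/2$, independently over $i$. For fixed $S$, the variable $m[\Ph(S)-(1+\tau)\Ph'(S)]$ is a sum of independent terms. Each term is either a nonpositive constant or uniform on $\{1,-1-\tau\}$. At $\vartheta=4\tau/9$, its moment generating function is at most $1$, because $e^{-\vartheta\tau/2}\cosh(3\vartheta/2)\le1$. The expected maximum over $\mathcal S$ is therefore at most $\vartheta^{-1}\ln|\mathcal S|$, and
\[
\psi(a)\lesssim\frac{(\tau a)^{-\nu}\log^6n}{\tau m}.
\]
Using this bound for $a\ge m^{-1/\nu}$ and $\psi\le1$ for smaller $a$, we obtain $\E\eta\lesssim m^{-2/\nu}(\log n)^{\nu+8}$. Since $-2/\nu=\zeta-1$, this is the claim.

\end{document}
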